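# Cooperative oligopoly games: the information of the outsiders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the core of a linear Cournot game with identical firms in which all coalition structures are deemed equally likely and the outsiders, too, may not know which one has formed. With informed outsiders, a market of three or more firms is known to have a non-empty core exactly when it has at least 11 firms. We show that this threshold rises to 20 if each outside coalition learns only its own members and those of the deviant coalition. If it learns only its own members, the core is non-empty for every number of firms.

*Keywords*: Cooperative game with externalities; Cournot market; core; incomplete information; random partition

## 1 Introduction

The profit that a group of firms can earn by leaving a cartel depends on how the remaining firms regroup. A notion of core for an oligopoly therefore rests on a conjecture about the outsiders. They punish the deviants in the $\alpha$ and $\beta$ cores (Aumann 1959), and they compete as singletons in the $\gamma$ core (Chander and Tulkens 1997). Rajan (1989) and Zhao (1999) studied such conjectures in Cournot markets.

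Lekeas and Stamatopoulos (2011) argued that firms cannot be expected to compute the outsiders' partition, and let a deviant coalition regard all partitions as equally likely. In a linear market with $n$ identical firms, they found the core to be empty for $3\le n\le 10$ and non-empty for $n\ge 11$. The approach was later extended to logit beliefs and non-linear demand (Lekeas and Stamatopoulos 2014), to aggregative games (Stamatopoulos 2018) and to symmetric partition function games (Lekeas and Stamatopoulos 2026).

In the two Cournot papers only the deviant coalition is uncertain. Every outside coalition adapts its quantity to the partition that has formed. What happens if the outsiders know as little as the deviants? To our knowledge this question has not been raised. Competition against an unknown number of rivals is familiar (see, e.g., Janssen and Rasmusen 2002). The special feature here is that a coalition's own size is a private signal of that number.

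We keep the linear market and the uniform beliefs of the deviant coalition, and change only what the outsiders know. The effect is not monotone. If they know who has deviated but not how the other outsiders have regrouped, the core is empty for $3\le n\le19$ and non-empty for $n\ge20$. For $n\ge 20$ it stays non-empty whatever additional signals they receive. If they do not even know who has deviated, the core is non-empty for every $n$.

The last result comes from a theorem for product priors that satisfy a log-concavity condition. For each of them, a core that is non-empty with informed outsiders remains non-empty when the coalition structure is hidden from everybody. This does not follow from an inclusion of cores, because hiding the structure can make large coalitions much stronger. Indeed, under uniform beliefs the largest Gini coefficient in the core tends to $1/3$ as $n$ grows when the structure is hidden, and to $1$ when the outsiders observe it.

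Section 2 defines the games, section 3 contains the results, and section 4 concludes.

## 2 Model

The set of firms is $N=\{1,\dots,n\}$, with $n\ge2$. Each firm has constant marginal cost $c$, and the price at total quantity $Q$ is $a-Q$, where $a>c$. We choose units so that $a-c=1$. We use the linear price formula at all quantities. (To exclude negative prices, one can bound each coalition's quantity by $a-c$ and assume $a\ge n(a-c)$. Nothing below changes.)

Fix positive weights $w_1,w_2,\dots$. A partition $\pi$ of $m$ firms has prior probability
$$\mu_m(\pi)=\frac1{Z_m}\prod_{T\in\pi}w_{|T|},$$
where $Z_m$ is the normalizing constant and $Z_0=1$. Let $S$ be a set of $s$ firms. Given that $S$ is one of the coalitions under $\mu_n$, the partition of $N\setminus S$ has distribution $\mu_{n-s}$. This is the belief of $S$ throughout the paper. The *uniform prior* has $w_t\equiv1$, so that $Z_m$ is the Bell number $B_m$. It gives the beliefs of Lekeas and Stamatopoulos (2011).

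Put $b_m=Z_m/m!$. We call the prior *regular* if $b_{m+1}/b_m$ is non-increasing in $m\ge0$. By a theorem of Bender and Canfield (1996), this holds whenever the sequence $1,\ w_1/0!,\ w_2/1!,\ w_3/2!,\dots$ is log-concave. Hence the uniform prior is regular. So are the priors $w_t\equiv\theta$ and the Ewens priors $w_t=\theta(t-1)!$, for $\theta\ge1$.

Let $K_m$ be the number of coalitions under $\mu_m$, and let $\kappa_m$ be its mean. The expected number of coalitions of size $t\le m$ is
$$\lambda_m(t)=\frac{w_t}{t!}\,\frac{b_{m-t}}{b_m},\tag{1}$$
and $\lambda_m(t)=0$ for $t>m$. Thus $\sum_t\lambda_m(t)=\kappa_m$ and $\sum_t t\lambda_m(t)=m$.

After $S$ deviates, all coalitions choose non-negative quantities simultaneously. We compare three scenarios.

- *Observed structure* ($O$). The outsiders see the whole partition. This is the model of Lekeas and Stamatopoulos (2011).
- *Announced deviation* ($A$). It is common knowledge that $S$ has formed. Beyond this, each outside coalition knows only its own members.
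- *Hidden structure* ($H$). Each coalition knows only its own members and conditions the common prior $\mu_n$ on them.

We also allow any scenario $I$ obtained from $A$ by giving the outside coalitions private signals about the partition. The signals take finitely many values and have a commonly known joint distribution. Both $A$ and $O$ are of this form.

The worth of $S$ is its expected profit in Bayesian equilibrium. We write $v^O,v^A,v^H,v^I$ for the resulting games and $C^O,C^A,C^H,C^I$ for their cores. The grand coalition always earns $1/4$. The first three games are symmetric. By averaging over permutations, each has a non-empty core if and only if the equal split is in the core, that is,
$$v(s)\le\frac{s}{4n},\qquad s=1,\dots,n.\tag{2}$$

To find the equilibria we use the standard quadratic potential (Radner 1962, Monderer and Shapley 1996). Let the coalitions $T$ of a random partition $\pi$ choose quantities $y_T$ as functions of their information, and let $Y$ be the total. Define
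$$\Phi(y)=E\Big[(1-Y)^2+\sum_{T\in\pi}y_T^2\Big].\tag{3}$$
Consider the quantity chosen by one coalition at one state of its information. The derivative of $\Phi$ in this quantity is a negative multiple of the coalition's marginal expected profit. Profits are concave in own quantity and $\Phi$ is strictly convex. So there is a unique equilibrium, namely the minimizer of $\Phi$ over non-negative strategies.

In scenario $H$, uniqueness implies that all coalitions of size $s$ produce the same quantity $q_s$. A positive vector $(q_1,\dots,q_n)$ is the equilibrium if and only if
$$2q_s+R_{n-s}=1\quad(s=1,\dots,n),\qquad\text{where } R_m=\sum_{t}\lambda_m(t)q_t.\tag{4}$$
In that case $v^H(s)=q_s^2$.

In a scenario $I$, let $m=n-s$. Let $y$ minimize (3) for the outsiders alone, and let $p$ be the minimum. The derivative of $\Phi(zy)$ vanishes at $z=1$, so $E\sum_T y_T^2=E[(1-Y)Y]$ and $p=E[1-Y]$. If $S$ produces $q\le1$, the outsiders play $(1-q)y$ and the expected price-cost margin is $(1-q)p$. The first-order condition of $S$ is $q=(1-q)p$. Hence
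$$v^I(S)=\Big(\frac{p}{1+p}\Big)^2.\tag{5}$$
In scenario $O$ we can minimize partition by partition, which gives $p=h_m:=E[1/(1+K_m)]$. This is the probabilistic harmonic number of Lekeas and Stamatopoulos (2011). Let $p_m$ be the value of $p$ in scenario $A$. Signals enlarge the set of strategies, and no strategy beats the pointwise minimum. So $h_m\le p\le p_m$, and
$$C^A\subseteq C^I\subseteq C^O.\tag{6}$$

## 3 Properties of the games

We begin with the hidden structure. Put
$$\Delta_m=\kappa_m-\kappa_{m-1},\qquad f_m(t)=\sum_{u\ge t}\big(\lambda_m(u)-\lambda_{m-1}(u)\big).$$

**Lemma 1.** *Let the prior be regular and $m\ge1$.*

*(i) The ratio $\lambda_{m+1}(t)/\lambda_m(t)$ is at least $1$ and is non-decreasing in $t=1,\dots,m$.*

*(ii) $f_m$ is a probability distribution on $\{1,\dots,m\}$, and $f_m(1)=\Delta_m\ge1/m$.*

**Proof.** By (1), the ratio equals $(b_{m+1-t}/b_{m-t})/(b_{m+1}/b_m)$, so (i) follows from regularity. Hence $f_m$ is non-negative and non-increasing. Its sum is $\sum_u u(\lambda_m(u)-\lambda_{m-1}(u))=1$, which gives (ii). ∎

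Part (ii) lets us write the increments of the equilibrium as averages of one another. Let $\Delta_*=\min_{1\le m<n}\Delta_m$ and $\delta=\Delta_*/(1+\Delta_*)$.

**Lemma 2.** *Under a regular prior, the equilibrium of scenario $H$ satisfies $0<q_1<\dots<q_n=1/2$ and*
$$\big(1+\delta(t-1)\big)q_1\le q_t\le tq_1,\qquad t=1,\dots,n.$$

**Proof.** Set $d_1=1$ and consider the system
$$d_{s+1}=\frac12\sum_t f_{n-s}(t)\,d_t,\qquad s=1,\dots,n-1.$$
By Lemma 1, the right side is a contraction of $[0,1/2]^{n-1}$ in the maximum norm. So the system has a solution $(d_2,\dots,d_n)$ in that cube. Its smallest coordinate $d$ satisfies $2d\ge\Delta_*+(1-\Delta_*)d$. Thus $d\ge\delta>0$.

Define $q_s=q_1(d_1+\dots+d_s)$, with $q_1$ chosen so that $q_n=1/2$. This vector satisfies the stated inequalities. For $1\le m<n$,
$$R_m-R_{m-1}=q_1\sum_tf_m(t)d_t=2(q_{n-m+1}-q_{n-m}).$$
Summing from $R_0=0$ gives $R_m=1-2q_{n-m}$, which is (4). ∎

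The next lemma is the key step.

**Lemma 3.** *Under a regular prior, the equilibrium of scenario $H$ satisfies*
$$q_s\le\frac{(n-s)q_1+(s-1)q_n}{n-1},\qquad s=1,\dots,n.\tag{7}$$

**Proof.** By (4), inequality (7) is equivalent to $R_{n-s}\ge(n-s)R_{n-1}/(n-1)$. So it suffices to show that $R_m/m$ is non-increasing for $1\le m<n$.

Let $\mathcal X$ be the set of vectors $(x_1,\dots,x_{n-1})$ such that $x_m$ is non-decreasing, $x_m/m$ is non-increasing, and $m/(2n)\le x_m\le1$. This set is non-empty, compact and convex. For $x\in\mathcal X$ and $1\le t,m<n$, put
$$y_t=\frac{1-x_{n-t}}2,\qquad U_m=\sum_t\lambda_m(t)y_t,\qquad x'_m=\min\Big\{1,\ \max\Big\{U_m,\frac m{2n}\Big\}\Big\}.$$

*Step 1: $x'\in\mathcal X$.* The bounds on $x'_m$ are clear. Since $y\ge0$, Lemma 1(i) shows that $U_m$, and hence $x'_m$, is non-decreasing. Fix $m\le n-2$ and let $\ell=\max\{U_m/m,\,1/(2n)\}$. It remains to show that $U_{m+1}\le(m+1)\ell$. We have
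$$\frac{y_t}t-\frac1{2n}=\frac{n-t}{2t}\Big(\frac1n-\frac{x_{n-t}}{n-t}\Big).$$
Both factors on the right are non-increasing in $t$, and the first is positive. So the positive part of their product is non-increasing. Since $\ell\ge1/(2n)$, there is a $t_0\ge0$ such that $g_t=y_t-\ell t$ is positive exactly for $t\le t_0$.

Now $\sum_t\lambda_m(t)g_t=U_m-m\ell\le0$, so $t_0<m$ and $g_{m+1}\le0$. Let $\rho$ be the ratio in Lemma 1(i) at $t=t_0+1$. The ratio is at most $\rho$ where $g_t>0$, and at least $\rho$ at the other $t\le m$. This is the usual single-crossing argument (Karlin 1968), and it gives
$$U_{m+1}-(m+1)\ell=\sum_{t\le m+1}\lambda_{m+1}(t)g_t\le\rho\sum_{t\le m}\lambda_m(t)g_t\le0.$$

*Step 2: a fixed point gives the equilibrium.* By Brouwer's theorem, some $x\in\mathcal X$ has $x'=x$. Suppose that $U_{n-1}\le(n-1)/(2n)$. Then $x_{n-1}=(n-1)/(2n)$, so $y_t\ge y_1=(n+1)/(4n)$ for all $t$. Since $U_{n-1}\ge\kappa_{n-1}y_1$, we get $\kappa_{n-1}\le2(n-1)/(n+1)$.

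But Lemma 1(ii) gives $\kappa_{n-1}\ge1+\frac12+\dots+\frac1{n-1}$. This sum exceeds $2(n-1)/(n+1)$ for $n=2,3,4$, and it exceeds $2$ for $n\ge5$. We have a contradiction.

Thus $x_{n-1}>(n-1)/(2n)$, and so $x_m>m/(2n)$ for all $m$. It follows that $x_m=\min\{1,U_m\}$ and $y_s=\max\{0,(1-U_{n-s})/2\}$. So $y$, with $y_n=1/2$, is a best reply to itself. By uniqueness $y=q$, and $(R_1,\dots,R_{n-1})=x\in\mathcal X$. ∎

**Proposition 1.** *Let the prior be regular.*

*(i) $C^H\ne\emptyset$ if and only if $v^H(1)\le1/(4n)$.*

*(ii) $C^H\neq\emptyset$ if $\kappa_{n-1}\ge2\sqrt n-2$, and $C^H=\emptyset$ if $\kappa_{n-1}<\sqrt n-2$.*

*(iii) If $C^O\ne\emptyset$, then $C^H\ne\emptyset$.*

**Proof.** (i) By (7) and the convexity of the square,
$$v^H(s)\le\frac{(n-s)v^H(1)+(s-1)/4}{n-1}.\tag{8}$$
If $v^H(1)\le1/(4n)$, the right side is at most $s/(4n)$, so (2) holds. The converse is the case $s=1$ of (2).

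(ii) Lemmas 2 and 3 give $q_1\le q_t\le q_1+t/(2n)$. Hence
$$\kappa_mq_1\le R_m\le\kappa_mq_1+\frac m{2n}.\tag{9}$$
Substituting in $2q_1+R_{n-1}=1$, we obtain
$$\frac1{2(2+\kappa_{n-1})}\le q_1\le\frac1{2+\kappa_{n-1}}.\tag{10}$$
Both claims now follow from (i).

(iii) Jensen's inequality gives $h_{n-1}\ge1/(1+\kappa_{n-1})$. By (5) and (10),
$$v^H(1)\le(2+\kappa_{n-1})^{-2}\le v^O(1).\tag{11}$$
If $C^O\neq\emptyset$, then $v^O(1)\le1/(4n)$, and (i) applies. ∎

A small coalition expects more rivals than a large one and produces less. When the structure is hidden, a lone firm is therefore the most cautious producer in the market. In scenario $O$, by contrast, rivals of all sizes produce the same quantity.

**Remark 1.** Parts (i) and (iii) do not extend to all symmetric priors. Let $n=10$. Give weight $1$ to the partition into singletons, and weight $\varepsilon$ to each partition with exactly one non-singleton coalition, provided its size is not $4$. Give weight $\varepsilon^2$ to each partition with sizes $(4,3,3)$, and $\varepsilon^3$ to each remaining partition. As $\varepsilon\to0$, a coalition of size $4$ expects two rivals of size $3$, and every other coalition expects singletons. In the limit $v^O(4)=1/16$ and $v^O(s)=(12-s)^{-2}$ otherwise, so (2) holds strictly for $s<10$. The limiting first-order conditions in $H$ have the unique solution $q_4=7/22$ and $q_s=(s+1)/22$ for $s\ne4$. Singletons accept the equal split, but $(7/22)^2>1/10$. So $C^O\ne\emptyset=C^H$ for small $\varepsilon$.

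We now turn to the uniform prior. Let $r_m=B_{m+1}/B_m$ and let $\sigma_m^2$ be the variance of $K_m$. A partition with $k$ coalitions can be extended to one more firm in $k+1$ ways, and to two more firms in $(k+1)^2+1$ ways. This gives the classical formulas
$$\kappa_m=r_m-1,\qquad\sigma_m^2=r_m(r_{m+1}-r_m)-1.\tag{12}$$

**Lemma 4.** *For all $m\ge25$, $r_m\ge2\sqrt{m+1}+\frac12$.*

**Proof.** Table 1 in the Appendix covers $25\le m\le29$. Let $m\ge30$. By Dobiński's formula $B_m=e^{-1}\sum_{k\ge1}k^m/k!$, a random variable $M\ge1$ with $\Pr(M=k)=k^m/(eB_mk!)$ has mean $r_m$. By Jensen's inequality,
$$r_m=\frac1{eB_m}\sum_{k\ge0}\frac{(k+1)^m}{k!}\ge E\Big[\Big(1+\frac1M\Big)^m\Big]\ge\Big(1+\frac1{r_m}\Big)^m.$$
Put $x=\sqrt{m+1}$ and suppose that $r_m<2x+\frac12$. Since $\ln(1+1/r)\ge1/(r+\frac12)$, we get
$$\ln\Big(2x+\frac12\Big)>\frac{x^2-1}{2x+1}.$$
At $x=\sqrt{31}$ the left side is below $2.46$ and the right side is above $2.47$. For larger $x$ the left side has slope below $1/2$ and the right side has slope above $1/2$. This is a contradiction. ∎

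**Proposition 2.** *Under the uniform prior, $C^H\ne\emptyset$ for every $n\ge2$.*

**Proof.** By Proposition 1(ii) and (12), it suffices that $1+r_m\ge2\sqrt{m+1}$ for $m=n-1$. Lemma 4 gives this for $m\ge25$. Tables 1 and 2 give it for all $m\le24$ except $m=4$. For $n=5$, system (4) has the solution
$$(q_1,q_2,q_3,q_4)=\frac{1}{4361}(879,\,1160,\,1451,\,1741).$$
Here $q_1^2<1/20$, so Proposition 1(i) applies. ∎

### 3.1 Announced deviations

The prior is uniform in this subsection. Put $G_m=1+1/p_m$, so that $v^A(s)=G_{n-s}^{-2}$ by (5). For $m\ge2$ define
$$\tau_m=\sum_t\lambda_m(t)\Big(\frac{t\kappa_m}m-1\Big)^2,\qquad \eta_m=\frac{\sigma_m^2\tau_m}{\sigma_m^2+\tau_m},\qquad W_m=\sum_{t\le m}\lambda_m(t)(r_{m-t}-\kappa_m)^2.$$
Two given firms are in the same coalition with probability $1/r_{m-1}$. Hence $\sum_tt^2\lambda_m(t)=m+m(m-1)/r_{m-1}$, and
$$\tau_m=\frac{\kappa_m^2}m\Big(1+\frac{m-1}{r_{m-1}}\Big)-\kappa_m.\tag{13}$$

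**Lemma 5.** *For $m\ge2$ we have $G_m^-\le G_m\le G_m^+$, where*
$$G_m^-=2+\frac{\kappa_m^2}{\kappa_m+\eta_m},\qquad G_m^+=2+\kappa_m-\frac{\sigma_m^4}{\sigma_m^2+W_m}.$$

**Proof.** We drop the index $m$ where convenient. The number $p_m$ is the minimum of (3) in the hidden game with $m$ firms. By Lemma 2 the minimizer is positive. By convexity, $p_m$ is then also the minimum over strategies of any sign.

For the first bound, let a coalition of size $t$ produce $z+(u-z)t\kappa/m$, with $u,z$ real. Then $Y=zK+(u-z)\kappa$, and
$$\Phi=(1-u\kappa)^2+u^2\kappa+z^2\sigma^2+(u-z)^2\tau.$$
Minimizing over $z$ replaces the last two terms by $u^2\eta$. Minimizing over $u$ then gives $p_m\le(\kappa+\eta)/(\kappa^2+\kappa+\eta)$, which is $G_m\ge G_m^-$.

For the second bound, let $X=u(1-z(K-\kappa))$. Given that a fixed set of size $t$ is a coalition, $K$ has mean $1+\kappa_{m-t}=r_{m-t}$. So $X$ has conditional mean $X_t=u(1-z(r_{m-t}-\kappa))$. Let $(y_t)$ be the minimizer. Since $(1-Y)^2\ge2X(1-Y)-X^2$,
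$$p_m\ge E[2X-X^2]+\sum_t\lambda(t)(y_t^2-2y_tX_t)\ge E[2X-X^2]-\sum_t\lambda(t)X_t^2.$$
Moreover $\sum_t\lambda(t)(r_{m-t}-\kappa)=E[K(K-\kappa)]=\sigma^2$. Therefore
$$p_m\ge2u-u^2\big(1+\kappa-2z\sigma^2+z^2(\sigma^2+W)\big).$$
Taking $z=\sigma^2/(\sigma^2+W)$ and maximizing over $u$ gives $1/p_m\le G_m^+-1$. ∎

**Proposition 3.** *Under the uniform prior, $C^A$ is empty for $3\le n\le19$ and non-empty for $n\ge20$. For $n\ge20$, the equal split belongs to $C^I$ for every scenario $I$.*

**Proof.** For $3\le n\le10$, $C^O$ is empty (Lekeas and Stamatopoulos 2011, proof of Proposition 1). By (6), so is $C^A$. For $11\le n\le19$, Table 2 gives $G_{n-1}^+<2\sqrt n$, so (2) fails at $s=1$.

We next show that
$$G_m\ge2\sqrt{m+1}\qquad\text{for all }m\ge19.\tag{14}$$
Table 2 covers $19\le m\le24$. Let $m\ge25$, and write $r=r_m$, $\kappa=r-1$ and $x=\sqrt{m+1}$.

Regularity says that $r_j/(j+1)$ is non-increasing in $j$. So $r_{m+1}-r\le r/x^2$, and (12) gives $\sigma_m^2\le r^2/x^2-1$. Regularity also gives $(m-1)/(mr_{m-1})\le1/r$. Since $\kappa\le m$, we have $\kappa/m\le r/x^2$. By (13),
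$$\tau_m\le\frac{\kappa^2}m-\frac\kappa r\le\frac\kappa r\Big(\frac{r^2}{x^2}-1\Big)\le\frac{r^2}{x^2}-1.$$
Thus $\eta_m\le(r^2/x^2-1)/2$, and
$$\kappa^2-(2x-2)(\kappa+\eta_m)\ \ge\ \Big(1-\frac{x-1}{x^2}\Big)r^2-2xr+3x-2.$$
The right side increases in $r$ for $r\ge2x$, because its leading coefficient is at least $3/4$. At $r=2x+\frac12$ it equals $\frac14+\frac7{4x}+\frac1{4x^2}>0$. By Lemma 4, $G_m^-\ge2x$, which proves (14).

Now let $n\ge20$. Condition (2) requires $G_m^2\ge4n/(n-m)$ for $1\le m<n$. There are three cases.

- If $m\ge19$, it follows from (14), since $(m+1)(n-m)\ge n$.
- If $12\le m\le18$, then $4n/(n-m)\le40$, while $G_m\ge6.93$ by Table 2.
- If $m\le11$, then $4n/(n-m)\le80/9$. The strategy $y_t=t/(2m)$ shows that $p_m\le1/2$, so $G_m^2\ge9$.

Hence the equal split is in $C^A$. By (6) it is in every $C^I$. ∎

Uninformed outsiders produce less on average than informed ones, which raises the price that the deviant coalition expects. For $11\le n\le19$ this is enough to make a single firm reject the equal split.

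### 3.2 Relations among the cores

The $\gamma$ core $C_\gamma$ is the core of the game $v_\gamma(s)=(n-s+2)^{-2}$. Since $h_m\ge1/(m+1)$, it contains $C^O$, as Lekeas and Stamatopoulos (2011) observed. It also contains $C^H$.

**Lemma 6.** *Under a regular prior, $C^H\subseteq C_\gamma$. Under the uniform prior with $n\ge3$, $C^H\not\subseteq C^O$.*

**Proof.** Lemma 2 gives $R_{n-s}\le(n-s)q_1\le(n-s)q_s$. By (4), $q_s\ge1/(n-s+2)$, which proves the first claim.

For the second, give firm 1 the amount $v^H(1)$ and split the rest equally. Coalitions that contain firm 1 do not block in $v^H$, by (8). The others get at least their equal shares, so they do not block either, by Proposition 2. Since $K_{n-1}$ is not constant, the second inequality in (11) is strict. So firm 1 blocks in $v^O$. ∎

In large markets the games differ sharply.

**Proposition 4.** *Under the uniform prior, as $n\to\infty$,*
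$$4v^H(1)\sim v^O(1)\sim v^A(1)\sim\Big(\frac{\ln n}n\Big)^2\qquad\text{and}\qquad\max_s\Big|v^H(s)-\frac{s^2}{4n^2}\Big|\to0.$$

**Proof.** We use the classical estimates $\kappa_m\sim m/\ln m$ and $\sigma_m^2\sim m/(\ln m)^2$ (Harper 1967; Flajolet and Sedgewick 2009, Chapter IX). Since $\eta_m\le\sigma_m^2$, we have $G_m^-\sim\kappa_m$. Also
$$G_m^-\le G_m\le1+1/h_m\le2+\kappa_m.$$
Hence $G_m\sim1/h_m\sim m/\ln m$, which settles $v^O(1)$ and $v^A(1)$.

By (12), $\Delta_{m+1}=(1+\sigma_m^2)/r_m\sim1/\ln m$. All $\Delta_m$ are positive, so $\delta\sim1/\ln n$. Lemma 2 now gives
$$1\ge R_{n-1}\ge q_1\big(\kappa_{n-1}+\delta(n-1-\kappa_{n-1})\big)=(2+o(1))\,\frac{nq_1}{\ln n}.$$
Together with the lower bound in (10), this shows that $q_1\sim(\ln n)/(2n)$.

It follows that $\kappa_mq_1=m/(2n)+o(1)$ uniformly in $m<n$. Indeed, $\kappa_m\sim m/\ln n$ uniformly for $n/\ln n\le m<n$, and both sides are $o(1)$ for smaller $m$ because $\kappa_m$ is increasing. By (9), $R_m\le m/n+o(1)$. By (4) and (7),
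$$\frac s{2n}-o(1)\le q_s\le\frac s{2n}+q_1$$
uniformly in $s$. ∎

Thus half of a large industry can claim about a quarter of the monopoly profit when the structure is hidden. In the other scenarios it can claim only a vanishing part.

This limits inequality within the cartel. For an allocation, let $L(s)$ be the share of the total that goes to the $s$ worst-paid firms. Its Gini coefficient is $1-\frac1n\sum_{s=1}^n(L(s-1)+L(s))$.

**Corollary 1.** *Under the uniform prior, as $n\to\infty$, the largest Gini coefficient in $C^H$ tends to $1/3$. The largest Gini coefficients in $C^A$ and $C^O$ tend to $1$.*

**Proof.** Write $z=s/n$. In $C^H$ we have $L(s)\ge4v^H(s)\ge z^2-o(1)$, so the coefficient is at most $1/3+o(1)$.

Conversely, let $\varepsilon_n=4q_1+4nq_1^2$, which tends to $0$. By (7) and $nz\ge1$,
$$4v^H(s)\le\big(z+2q_1(1-z)\big)^2\le(1-\varepsilon_n)z^2+\varepsilon_nz.$$
For large $n$ the right side is increasing and convex in $z$, so it is the function $L$ of an allocation. This allocation is in $C^H$, and its coefficient tends to $1/3$.

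For $C^A$, fix $0<\varepsilon\le1/9$. Divide a fraction $\varepsilon$ of the profit equally among all firms, and the rest equally among $k=\lceil\sqrt n\,\rceil$ firms. Consider a coalition with $m\ge1$ outsiders. If $m\le k/2$, it receives at least $(1-\varepsilon)/8\ge1/9\ge G_m^{-2}$. If $m>k/2$, it receives at least $\varepsilon/(4(m+1))$, which exceeds $G_m^{-2}$ for large $n$.

So for large $n$ the allocation is in $C^A\subseteq C^O$. Its coefficient tends to $1-\varepsilon$, and $\varepsilon$ can be taken arbitrarily small. ∎

## 4 Conclusions

The beliefs of a deviant coalition about the partition do not by themselves decide whether a linear Cournot cartel is stable. With the same uniform beliefs, the core is empty for $3\le n\le10$ when the outsiders see the partition, for $3\le n\le19$ when they see only the deviation and their own coalitions, and never when they see only their own coalitions. Hiding the structure secures a stable division of profit, but in large markets it also forces that division to be fairly equal.

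Two questions remain open. First, our proofs use linear demand, both in the potential (3) and in the recursion of Lemma 2, and we do not know for which other demand functions Proposition 1(iii) holds. Second, one could let the outsiders identify the deviant coalition only with some probability, and ask how much detection a market with fewer than 20 firms can bear.

## Appendix

The tables are computed from the Bell numbers $B_0,\dots,B_{30}$, using (12), (13) and $\lambda_m(t)=\binom mtB_{m-t}/B_m$. The values of $G_m^-$ are rounded down and those of $G_m^+$ are rounded up. All other entries are rounded to the last digit shown. Blank entries are not needed.

| $m$ | $r_m$ | $2\sqrt{m+1}$ |
|---:|---:|---:|
| 1 | 2 | 2.8284 |
| 2 | 2.5 | 3.4641 |
| 3 | 3 | 4 |
| 4 | 3.4667 | 4.4721 |
| 5 | 3.9038 | 4.8990 |
| 6 | 4.3202 | 5.2915 |
| 7 | 4.7206 | 5.6569 |
| 8 | 5.1080 | 6 |
| 9 | 5.4842 | 6.3246 |
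| 25 | 10.6996 | 10.1980 |
| 26 | 10.9954 | 10.3923 |
| 27 | 11.2889 | 10.5830 |
| 28 | 11.5801 | 10.7703 |
| 29 | 11.8692 | 10.9545 |

Table 1: ratios $r_m=B_{m+1}/B_m$ for $1\le m\le9$ and $25\le m\le29$.

| $m$ | $r_m$ | $\sigma_m^2$ | $\tau_m$ | $W_m$ | $G_m^-$ | $G_m^+$ | $2\sqrt{m+1}$ |
|---:|---:|---:|---:|---:|---:|---:|---:|
| 10 | 5.8510 | 1.098 | 1.364 | 1.132 | 6.31 | 6.32 | 6.633 |
| 11 | 6.2095 | 1.181 | 1.474 | 1.214 | 6.62 | 6.63 | 6.928 |
| 12 | 6.5608 | 1.262 | 1.581 | 1.294 | 6.93 | 6.94 | 7.211 |
| 13 | 6.9055 | 1.340 | 1.684 | 1.372 | 7.24 | 7.25 | 7.483 |
| 14 | 7.2444 | 1.417 | 1.784 | 1.447 | 7.54 | 7.55 | 7.746 |
| 15 | 7.5781 | 1.492 | 1.881 | 1.521 | 7.83 | 7.84 | 8 |
| 16 | 7.9068 | 1.565 | 1.976 | 1.593 | 8.13 | 8.14 | 8.246 |
| 17 | 8.2312 | 1.636 | 2.069 | 1.664 | 8.42 | 8.43 | 8.485 |
| 18 | 8.5514 | 1.706 | 2.160 | 1.734 | 8.70 | 8.71 | 8.718 |
| 19 | 8.8679 | 1.775 | 2.248 | | 8.98 | | 8.944 |
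| 20 | 9.1808 | 1.842 | 2.335 | | 9.26 | | 9.165 |
| 21 | 9.4904 | 1.909 | 2.420 | | 9.54 | | 9.381 |
| 22 | 9.7969 | 1.974 | 2.504 | | 9.81 | | 9.592 |
| 23 | 10.1005 | 2.039 | 2.586 | | 10.08 | | 9.798 |
| 24 | 10.4014 | 2.102 | 2.667 | | 10.35 | | 10 |

Table 2: the bounds of Lemma 5 for a coalition that faces $m$ outsiders, $10\le m\le24$.
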